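\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Linear Convergence to the Global Optimum\\ in Non-convex Statistical Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of globally minimizing least squares with a general non-convex regularizer and constraint set, both accessed through a proximal oracle. We assume no weak convexity, no separability and no minimum signal strength. The data are $n$ isotropic Gaussian samples, the noise level is $\sigma$, and the model has statistical dimension $d\lesssim n$. We prove that the plain proximal iteration converges linearly to within $O(\sigma^2d^2/n^2)$ of the global minimum, and to the exact global minimizer once $n\gtrsim d^2$. For $d\lesssim n\lesssim d^2$, a randomized variant converges linearly to the exact minimizer with $\exp(O(d^2/n))$ oracle calls per round. Both bounds are sharp: improving the tolerance by a constant factor can require $\exp(\Omega(d^2/n))$ calls from any algorithm. In particular, best subset selection of $k$ out of $p$ variables can be solved exactly in polynomial time for every $k$-sparse signal when $n\gtrsim k^2\log p$.
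\end{abstract}

\section{Introduction}
Regularized M-estimators are defined as global minimizers, but they are usually computed by local first order methods. With a non-convex regularizer the two can differ, and global minimization is NP-hard in the worst case \citep{natarajan,chen}. Data drawn from a statistical model, however, are far from the worst case. We consider the problem
\begin{equation}\label{eq:problem}
\min_{w\in\Omega}F(w):=f(w)+g(w),\qquad f(w)=\frac1{2n}\|y-Xw\|^2,\qquad y=Xw^*+\sigma\xi,
\end{equation}
where $X\in\R^{n\times p}$, $\xi$ is noise, and $\|\cdot\|$ is the Euclidean norm. We write $\hat w$ for the global minimizer.

Under restricted strong convexity (RSC), the composite gradient method converges linearly, both for convex regularizers \citep{anw} and for mildly non-convex ones such as SCAD \citep{lw}. \citet{quxu} obtain the same conclusion for stochastic dual coordinate ascent (SDCA), building on the dual free method of \citet{ss}. For an $s$-sparse $w^*$, these guarantees stop when $F(w)-F(\hat w)$ reaches the \emph{statistical tolerance}
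\begin{equation}\label{eq:tol}
\delta\asymp\frac dn\|\hat w-w^*\|^2,\qquad d=s\log p .
\end{equation}
At the usual estimation error $\sigma^2d/n$, this is $\sigma^2d^2/n^2$. Qu and Xu conclude that statistically easy problems tend to be computationally easy, and they call for an understanding of this relationship.

We ask how far that principle extends. The existing theory leaves two gaps.
\begin{enumerate}
\item It needs $g+\frac\mu2\|\cdot\|^2$ to be convex for some $\mu$ below the RSC curvature, and it needs $\Omega$ to be convex. This excludes best subset selection, the $\ell_0$ and capped-$\ell_1$ penalties, and all discrete models.
\item It does not say whether \eqref{eq:tol} marks a computational barrier or only the end of a proof technique. For convex problems it has been regarded as an artifact \citep{tang}.
\end{enumerate}

We use the primitive on which SDCA is built. For $a>0$ and $v\in\R^p$, let
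\begin{equation}\label{eq:oracle}
\pi_a(v)\in\arg\max_{w\in\Omega}\ \ip vw-\frac a2\|w\|^2-g(w).
\end{equation}
If all pseudo-dual variables in the algorithm of \citet{quxu} are fully refreshed at once, with $\tilde\lambda=1$, one gets the proximal gradient iteration
\begin{equation}\label{eq:plain}
w^{t+1}=\pi_1\big(w^t-\nabla f(w^t)\big).
\end{equation}
We analyze \eqref{eq:plain} and its randomized variant, Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Perturbed proximal iteration with pruning}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $w^0\in\Omega$, number of rounds $T$, parameters $\alpha,\gamma,\Lambda$.
\STATE {\bfseries Initialization:} $K=\gamma\Lambda$, $\mathcal P_0=\{w^0\}$, $\epsilon=3KF(w^0)$, $M=\lceil 2e^{500K}\log(T/\alpha)\rceil$.
\FOR{$t=1,\dots,T$}
\STATE set $\nu=\sqrt{\epsilon/(1000\Lambda)}$;
\STATE for each $w\in\mathcal P_{t-1}$, draw $M$ independent $z\sim\cN(0,I_p)$ and form the candidates
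\[\pi_{1+\gamma}\big((1+\gamma)w-\nabla f(w)+\nu z\big);\]
\STATE let $w^t$ be a candidate with least $F$, and discard those with $F>F(w^t)+\epsilon/25$;
\STATE let $\mathcal P_t$ be a maximal set of remaining candidates with pairwise $\gamma\|w-w'\|^2>\epsilon/25$;
\STATE set $\epsilon\leftarrow\epsilon/4$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Best subset selection shows the difficulty. Here $g=0$, $\Omega$ is the set of $k$-sparse vectors, and $\pi_1$ keeps the $k$ largest entries. If $w^*$ has exactly $k$ large entries, then $\hat w$ has the support of $w^*$, and finding $\hat w$ amounts to recovering that support. Suppose instead that some entries are at the noise level, or that $w^*$ has fewer than $k$ nonzero entries. Then $\hat w$ is the winner of a close competition among many supports. The map $\pi_1$ jumps at every tie, so it gives no contraction.

Two facts overcome this. First, the noise creates curvature: for every $g$, the sublevel sets of $F$ have Gaussian width no larger, in order, than those of a $1$-strongly convex function of $d$ variables (Lemma~\ref{lem:noise}). Second, although the restricted isometry constant of the design is of order $\sqrt{d/n}$, in the directions that compete with $\hat w$ it acts as if it were $d/n+1/\sqrt n$ (Lemma~\ref{lem:iso}). The second fact is the main technical step, because those directions depend on the design.

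Our contributions are the following, for a model of statistical dimension $d\lesssim n$.
\begin{enumerate}
\item Iteration \eqref{eq:plain} converges linearly to the tolerance $\sigma^2d^2/n^2$ with no bound on the non-convexity. The tolerance is zero when $n\gtrsim d^2$.
\item Algorithm~\ref{alg} converges linearly to $\hat w$ itself, at the price of a factor $\exp(O(d^2/n))$.
\item No algorithm based on the oracle \eqref{eq:oracle} can improve the order of this tolerance with fewer than $\exp(\Omega(d^2/n))$ calls on all such models. This lower bound is unconditional.
\end{enumerate}

\textbf{Related work.}\,\, For non-convex constraint sets, \citet{blumensath} and \citet{ors} prove that projected gradient converges linearly to a neighborhood of $w^*$ whose radius is the statistical error. With noise, this does not locate $\hat w$. \citet{jain} match the optimal $k$-sparse objective value with a vector that has more than $k$ nonzero entries. The exact results we know of need either concavity below the restricted curvature \citep{wlz} or a minimum signal strength \citep{fxz,zhu}. Mixed integer programming finds global optima \citep{bkm,lyl}, but without a polynomial time guarantee. For worst-case designs, \citet{lmw} give a conditional lower bound on the extra sparsity that polynomial time methods need. A tradeoff of the form $\exp(k^2/n)$ is known for a different task, recovering a planted sparse principal component \citep{dkwb}. In our regime, estimating $w^*$ is easy throughout.

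Several of our tools have precedents. Lemma~\ref{lem:noise} is related to the isolation lemmas of smoothed analysis \citep{bv}. Bounding the width of a single near-optimal set by rotating the noise is Lemma~2.3 of \citet{dez}; we add a maximal inequality to control all levels at once. Lemma~\ref{lem:iso} is in the spirit of the Kac--Rice method \citep{abc} and of transfer from planted models \citep{aco}. Algorithm~\ref{alg} resembles the ``go with the winners'' scheme \citep{av}, and our hard instance is a random energy model \citep{derrida}.

\section{Problem setup}
In \eqref{eq:problem}, $\sigma>0$, $\xi\sim\cN(0,I_n)$, and $X$ is independent of $\xi$. Unless stated otherwise, $X$ has i.i.d.\ $\cN(0,1)$ entries. The set $\Omega\subseteq\R^p$ is closed and contains $w^*$, and $g:\Omega\to[0,\infty)$ is lower semicontinuous. None of $\Omega,g,w^*$ depends on the data. An \emph{oracle call} returns $\pi_a(v)$ and the value of $g$ there, with ties broken arbitrarily. The letters $c,C$ denote positive universal constants that may change from line to line.

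The oracle is cheap in many models.
\begin{itemize}
\item Best subset selection, with or without a separable penalty: solve $p$ univariate problems and sort.
\item Vectors with at most $k$ change points: dynamic programming.
\item Sign vectors, permutation matrices or spanning trees: rounding, assignment or the greedy algorithm.
\end{itemize}
Our two assumptions involve a single number $d\ge1$, which we call the statistical dimension.

\subsection{Assumption on the set $\Omega$}
For a set $\cZ$, let $\rad(\cZ)=\sup_{t\in\cZ}\|t\|$, and let $\omega(\cZ)=\E\sup_{t\in\cZ}|\ip zt|$ be its Gaussian width, where $z$ is a standard Gaussian vector. Let $\cS$ be the set of unit vectors that lie in $\operatorname{span}(w_1-w_0,w_2-w_0)$ for some $w_0,w_1,w_2\in\Omega$. We assume
\begin{equation}\tag{A1}\label{A1}
\omega(\cS)^2\le d .
\end{equation}
If $\Omega$ lies in a union of $M$ affine subspaces of dimension at most $\ell$, then $\cS$ lies in $M^3$ linear subspaces of dimension at most $3\ell+2$. Gaussian concentration then gives
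\begin{equation}\label{eq:union}
\omega(\cS)\le\sqrt{3\ell+2}+\sqrt{6\log M}.
\end{equation}

\subsection{Assumption on the regularizer $g$}
We assume only that the bias caused by $g$ is at most of the order of the statistical error:
\begin{equation}\tag{A2}\label{A2}
g(w)\ge g(w^*)-\frac14\|w-w^*\|^2-\frac{\sigma^2d}n\qquad\text{for all }w\in\Omega .
\end{equation}
This holds for $g=0$, and for every $g$ with $g(w^*)\le\sigma^2d/n$.

\section{Theoretical Result}
We state the upper bounds, then the lower bound, and then corollaries for specific models. All proofs are in Appendix~\ref{app}.

\subsection{Convergence to the global optimum}
Fix a failure probability $\alpha\in(0,1/2]$. With sufficiently large universal constants $C_1,C_2$, define
\[
\Lambda=\frac{C_1d}\alpha,\qquad
\gamma=\max\Big\{\frac{C_2\Lambda\log(2/\alpha)}n,\ \frac1\Lambda\Big\},\qquad
K=\gamma\Lambda=\max\Big\{\frac{C_1^2C_2\log(2/\alpha)}{\alpha^2}\cdot\frac{d^2}n,\ 1\Big\}.
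\]
For fixed $\alpha$ we have $K\asymp1+d^2/n$.

\begin{theorem}\label{thm:plain}
Assume \eqref{A1}, \eqref{A2} and $n\ge C_2\Lambda\log(2/\alpha)$. With probability at least $1-\alpha$, the function $F$ has a unique minimizer $\hat w$,
\begin{equation}\label{eq:growth}
\|w-\hat w\|^2\le2\Lambda\big(F(w)-F(\hat w)\big)\qquad\text{for all }w\in\Omega,
\end{equation}
and from every $w^0\in\Omega$ the iteration \eqref{eq:plain} satisfies
\[
F(w^t)-F(\hat w)\le2^{-t}\big(F(w^0)-F(\hat w)\big)+\delta\quad\text{for all }t,\qquad
\delta=\begin{cases}0,&K=1,\\ \sigma^2K/n,&K>1.\end{cases}
\]
\end{theorem}

\begin{theorem}\label{thm:exact}
Under the same assumptions, fix $w^0\in\Omega$ and $T\ge1$. With probability at least $1-2\alpha$, the conclusion of Theorem~\ref{thm:plain} holds, Algorithm~\ref{alg} makes at most $e^{CK}\,T\log(T/\alpha)$ oracle calls, and
\[
F(w^T)-F(\hat w)\le3K\,4^{-T}F(w^0).
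\]
\end{theorem}

We add three remarks.
\begin{enumerate}
\item For fixed $\alpha$, Theorem~\ref{thm:plain} needs $n\gtrsim d$ and gives $\delta\lesssim\sigma^2d^2/n^2$. These are the sample size and the tolerance of the RSC theory, now without any convexity of $g$ or $\Omega$.
\item If $d^2/n\to0$, we may let $\alpha\to0$ while keeping $K=1$. Then \eqref{eq:plain} converges linearly to $\hat w$ from every starting point, with probability tending to one.
\item If the rows of $X$ are $\cN(0,\Sigma)$ with known $\Sigma\succ0$, apply the theorems to $\Sigma^{1/2}w$. The oracle and the assumptions then refer to the norm $\|\Sigma^{1/2}\cdot\|$.
\end{enumerate}

A version of both theorems holds for deterministic designs. Call $X$ \emph{$\beta$-isometric} if $\big|\|Xe\|^2/n-1\big|\le\beta$ for all $e\in\cS$.

\begin{proposition}\label{prop}
Assume \eqref{A1} and \eqref{A2}, and let $X$ be a fixed $\beta$-isometric matrix with $\beta\le1/100$. Then the conclusions of Theorems~\ref{thm:plain} and~\ref{thm:exact} hold with $\gamma=\max\{100\beta,1/\Lambda\}$ and $K=\gamma\Lambda$.
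\end{proposition}

For a Gaussian design, $\beta$ is of order $\sqrt{d/n}$. The proposition alone would therefore give $K\asymp1+d^{3/2}/\sqrt n$ and the threshold $n\asymp d^3$.

\subsection{Lower bound}
We allow any randomized algorithm that sees $(X,y)$ and has unlimited computing power. Its only access to $(\Omega,g)$ is through the oracle, with $a$ and $v$ chosen adaptively.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ such that the following holds whenever $C\sqrt n\le d\le cn$, $p\ge n^4$ and $\sigma>0$. For every algorithm that makes at most $\exp(cd^2/n)$ oracle calls, there are a finite set $\Omega\ni w^*=0$ and a function $g$ satisfying \eqref{A1} and \eqref{A2} for which, with probability at least $0.9$, the output $w$ lies outside $\Omega$ or has
\[
F(w)-\min_\Omega F\ \ge\ c\,\sigma^2d^2/n^2 .
\]
\end{theorem}

Thus, for general regularizers, the statistical tolerance is a computational threshold. Logarithmically many calls reach $C\sigma^2d^2/n^2$, and reaching $c\sigma^2d^2/n^2$ takes $\exp(\Theta(d^2/n))$ calls. Any further accuracy costs only logarithmic factors.

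\subsection{Statistical models}
Below, $C_\alpha$ denotes a constant that depends only on $\alpha$. Running time counts real arithmetic operations and Gaussian draws.

\subsubsection{Best subset selection}
\begin{corollary}\label{cor:bss}
Let $\Omega=\{w:\|w\|_0\le k\}$ and $g=0$. Let $w^*\in\Omega$ be arbitrary, and let $n\ge C_\alpha k\log(ep/k)$. With probability at least $1-3\alpha$, Algorithm~\ref{alg} followed by one least squares fit returns the exact best subset estimator in time
\[
\exp\Big(C_\alpha\frac{k^2\log^2(ep/k)}n\Big)\cdot C_\alpha\operatorname{poly}\Big(n,\,p,\,\log\big(2+\|X\|_F\|y\|/\sigma\big)\Big).
\]
If $n\ge C_\alpha k^2\log^2(ep/k)$, then with probability at least $1-\alpha$ iterative hard thresholding with unit step and sparsity exactly $k$ converges linearly to this estimator.
\end{corollary}
The running time is polynomial when $n\gtrsim k^2\log p$. In general, the exponent $k\log(ep/k)$ of exhaustive search is multiplied by a constant times $k\log(ep/k)/n$. That factor is the minimax estimation error in units of $\sigma^2$.

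\subsubsection{Separable non-convex penalties}
\begin{corollary}\label{cor:sep}
Let $\Omega=\{w:\|w\|_0\le k\}$ and $\|w^*\|_0=s\le k$. Let $g(w)=\sum_j\bar g(w_j)$, where $\bar g\ge0$ is lower semicontinuous, $\bar g(0)=0$, and
\[
|\bar g(t)-\bar g(t')|\le\lambda|t-t'|+\lambda^2\qquad\text{for all }t,t' .
\]
Then Theorems~\ref{thm:plain} and~\ref{thm:exact} apply with $d=Ck\log(ep/k)+2ns\lambda^2/\sigma^2$.
\end{corollary}
This covers SCAD and MCP with every concavity parameter, capped-$\ell_1$, the bridge penalties $\lambda^{2-q}|t|^q$ with $0<q<1$, and the $\ell_0$ penalty $\lambda^2\mathbf 1\{t\ne0\}$. For $\lambda\lesssim\sigma\sqrt{\log(ep)/n}$ we get $d\lesssim k\log(ep)$. No lower bound on $\lambda$ is needed.

\subsubsection{Change points and discrete parameters}
\begin{corollary}\label{cor:disc}
Let $g=0$. Theorems~\ref{thm:plain} and~\ref{thm:exact} apply with $d=Ck\log(ep/k)$ if $\Omega$ consists of the vectors with at most $k$ change points, $1\le k<p$. They apply with $d=C\log(2|\Omega|)$ if $\Omega$ is finite.
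\end{corollary}
For example, maximum likelihood detection over $\{\pm1\}^p$ costs $\exp(C_\alpha p^2/n)$ times a polynomial, at every noise level, provided $n\ge C_\alpha p$.

\section{Conclusion and future work}
In the isotropic Gaussian linear model, the statistical dimension alone determines the worst-case oracle complexity of non-convex estimation. Order $d$ samples make the statistical tolerance easy to reach, order $d^2$ samples make the exact optimum easy to reach, and the cost in between is $\exp(\Theta(d^2/n))$.

Our results do not contain the RSC theory, which allows general losses, single-sample updates, and correlated designs with a Euclidean proximal step. Extending them to other losses and to single-sample updates is open. The lower bound concerns the class of all regularizers, and it does not show that best subset selection itself is hard when $n\ll k^2$. Finally, the constants in Algorithm~\ref{alg} were chosen to simplify the proof and are not practical.

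\appendix
\section{Proofs}\label{app}
We first collect standard facts.

\begin{lemma}\label{lem:std}
Let $z$ be a standard Gaussian vector, $\cZ$ a set, $S=\sup_{t\in\cZ}|\ip zt|$ and $\rho=\rad(\cZ)$.
\begin{enumerate}
\item[(a)] $\rho^2\le2\omega(\cZ)^2$ and $\E S^2\le3\omega(\cZ)^2$. If $\P(S\le b)\ge3/4$, then $\omega(\cZ)\le2b$.
\item[(b)] If a matrix $A$ satisfies $\|t-t'\|\le b\|At-At'\|$ for all $t,t'\in\cZ\cup-\cZ$, then $\omega(\cZ)\le b\,\omega(A\cZ)$. The same holds with both inequalities reversed.
\item[(c)] If $\cZ$ contains $M$ points at mutual distances at least $b$, then $b\sqrt{\log M}\le C\omega(\cZ)$.
\item[(d)] If $A=-A$ is a Borel set and $b$ is a vector, then $\P(z+b\in A)\ge e^{-\|b\|^2/2}\,\P(z\in A)$.
\end{enumerate}
Let $W$ have $n-1$ or $n$ rows and i.i.d.\ $\cN(0,1/n)$ entries.
\begin{enumerate}
\item[(e)] Let $x\ge0$ and $b=(\omega(\cZ)+\rho\sqrt x)/\sqrt n$. With probability at least $1-2e^{-x}$,
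\[\sup_{t,t'\in\cZ}|t^\top(W^\top W-I)t'|\le C(\rho b+b^2).\]
\item[(f)] If $B$ is symmetric with nuclear norm at most $b\le n/4$, then
\[\E\exp\tr\big((W^\top W-I)B\big)\le\exp\big((2b^2+b)/n\big).\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\E|\ip zt|=\sqrt{2/\pi}\|t\|$ and $\operatorname{Var}S\le\rho^2$. For its last claim, the hypothesis forces $\rho\le b$, and the mean is within one standard deviation of a median. Parts (b) and (c) are the Sudakov--Fernique and Sudakov inequalities \citep[Chapter 7]{vershynin}. For (d), symmetry gives $\P(z+b\in A)=e^{-\|b\|^2/2}\E[\mathbf 1_A(z)\cosh\ip zb]$.

The matrix deviation inequality \citep{lmpv} bounds $\big|\|Wt\|-\|t\|\big|$ by $Cb$ uniformly over $t\in\cZ\pm\cZ$, with probability at least $1-2e^{-x}$. Polarization gives (e). For (f), diagonalize $B$ and use $\E e^{\theta(\chi^2_j-j)}\le e^{2j\theta^2}$ for $|\theta|\le1/4$.
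\end{proof}

The next lemma is Alexandrov's theorem \citep[Theorem 14.25]{villani}.
\begin{lemma}\label{lem:alex}
Let $\Phi:\R^p\to\R$ be convex, and let $\pi(v)\in\partial\Phi(v)$ for all $v$. For almost every $v$ there is a symmetric matrix $J\succeq0$ such that, as $b\to0$,
\[
\pi(v+b)=\pi(v)+Jb+o(\|b\|),\qquad \Phi(v+b)=\Phi(v)+\ip{\pi(v)}b+\tfrac12b^\top Jb+o(\|b\|^2).
\]
\end{lemma}

\paragraph{Normalization.} Substitute $w^*+(\sigma/\sqrt n)w$ for $w$, subtract $g(w^*)$ from $F$, and divide by $\sigma^2/n$. Both algorithms commute with this change when $\epsilon$ is also divided by $\sigma^2/n$, and $\cS$ is unchanged. With $U=X/\sqrt n$, we now have
\begin{equation}\label{eq:norm}
F(w)=\tfrac12\|\xi-Uw\|^2+g(w),\qquad 0\in\Omega,\qquad g(0)=0,\qquad g(w)\ge-\tfrac14\|w\|^2-d .
\end{equation}
Put $E=U^\top U-I$. If $X$ is $\beta$-isometric, then
\begin{equation}\label{eq:rip}
|t^\top Et'|\le\beta\|t\|\|t'\|\qquad\text{for }t,t'\in\operatorname{span}(w_1-w_0,w_2-w_0),\quad w_0,w_1,w_2\in\Omega .
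\end{equation}
For a minimizer $\hat w$, define
\[
G(w)=F(w)-F(\hat w),\qquad \Delta_w=w-\hat w,\qquad N_\gamma(w)=\big(G(w)+\gamma\|\Delta_w\|^2\big)^{1/2}.
\]
When the minimizer is unique, let
\[
\cT=\big\{\Delta_w/\sqrt{G(w)}:\ w\in\Omega\setminus\{\hat w\}\big\}.
\]
We may assume that $\Omega$ has at least two points.

\subsection{Curvature created by the noise}
\begin{lemma}\label{lem:noise}
Let $X$ be fixed and $\frac1{10}$-isometric, and let $\Lambda>0$. With probability at least $1-Cd/\Lambda$, the function $F$ has a unique minimizer, and
\begin{equation}\label{eq:noise}
\omega(\cT)^2\le\Lambda,\qquad \|w\|^2\le10\,G(w)+\Lambda\quad\text{for all }w\in\Omega .
\end{equation}
\end{lemma}
\begin{proof}
Let $h$ be an independent copy of $\xi$, and let $\xi_\theta=\xi\cos\theta+h\sin\theta$. Define
\[
Y=\sup_{w\in\Omega\setminus\{0\}}\frac{\big(\ip\xi{Uw}^2+\ip h{Uw}^2\big)^{1/2}}{\|w\|},\qquad D=Y^2+d,\qquad L=\frac\Lambda{600}.
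\]
By \eqref{A1}, \eqref{eq:rip} and Lemma~\ref{lem:std}(a,b), $\E D\le8d$.

\textbf{Step 1. The optimal value along the circle.} Let $q(w)=\frac12\|Uw\|^2+g(w)$, so that $q(w)\ge\frac15\|w\|^2-d$. For all $\theta$,
\[
q(w)-\ip{\xi_\theta}{Uw}\ge\tfrac15\|w\|^2-Y\|w\|-d\ge\tfrac1{10}\|w\|^2-\tfrac52D .
\]
Hence the maximum $\phi(\theta)=\max_{w\in\Omega}\{\ip{\xi_\theta}{Uw}-q(w)\}$ is attained. Since $\phi\ge0$, every maximizer has $\|w\|^2\le25D$. At $\theta=0$ the maximizers are the minimizers of $F$, and
\begin{equation}\label{eq:coercive}
\|w\|^2\le10\,G(w)+25D\qquad\text{for all }w\in\Omega .
\end{equation}
The first two derivatives of $\theta\mapsto\ip{\xi_\theta}{Uw}$ are bounded by $Y\|w\|$. So $\phi$ is $5D$-Lipschitz and $\psi(\theta)=\phi(\theta)+\frac52D\theta^2$ is convex. The measure $\psi''$ gives $[-1,2\pi+1]$ mass at most $52D$.

Call $\theta$ \emph{regular} if $\psi''([\theta-s,\theta+s])\le2Ls$ for all $0<s\le1$. By the Hardy--Littlewood maximal inequality, the irregular points of $[0,2\pi]$ have Lebesgue measure at most $CD/L$. Rotating the pair $(\xi,h)$ preserves its law, preserves $D$, and translates $\psi''$. So every $\theta$ has the same probability of being irregular, and this probability is at most $Cd/L$. Together with Markov's inequality, this shows that with probability at least $1-Cd/L$, the point $0$ is regular and $D\le L$.

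\textbf{Step 2. A bound in the direction $h$.} We claim that on this event, for every minimizer $\hat w$,
\begin{equation}\label{eq:hbound}
|\ip h{U\Delta_w}|\le11\sqrt{L\,G(w)}\qquad\text{for all }w\in\Omega .
\end{equation}
Regularity implies that $\phi$ is differentiable at $0$ and that $\phi(s)\le\phi(0)+s\phi'(0)+Ls^2$ for $|s|\le1$. The function $s\mapsto\ip{\xi_s}{U\hat w}-q(\hat w)$ touches $\phi$ from below at $0$, so $\phi'(0)=\ip h{U\hat w}$.

Suppose $G(w)\le L$. Then $Y\|w\|\le6L$ by \eqref{eq:coercive}, and Taylor's theorem gives
\[
\phi(s)\ge\ip{\xi_s}{Uw}-q(w)\ge\phi(0)-G(w)+s\ip h{Uw}-3Ls^2 .
\]
Thus $s\ip h{U\Delta_w}\le G(w)+4Ls^2$ for $|s|\le1$. Taking $s=\pm\sqrt{G(w)/(4L)}$, or $s\to0$ if $G(w)=0$, gives \eqref{eq:hbound}. If $G(w)>L$, then \eqref{eq:coercive} gives $|\ip h{U\Delta_w}|\le Y(\|w\|+\|\hat w\|)\le11\sqrt{LG(w)}$.

\textbf{Step 3. Averaging over $h$.} By Markov's inequality, outside a set of $\xi$ of probability $Cd/L$, the event of Step 1 has conditional probability at least $3/4$. Fix such a $\xi$ and a minimizer $\hat w$. If $G(w)=0$, then $\ip h{U\Delta_w}=0$ with positive probability, so $U\Delta_w=0$ and $w=\hat w$.

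Lemma~\ref{lem:std}(a) and \eqref{eq:hbound} give $\omega(U\cT)\le22\sqrt L$. By \eqref{eq:rip} and Lemma~\ref{lem:std}(b), $\omega(\cT)\le24\sqrt L\le\sqrt\Lambda$. The second part of \eqref{eq:noise} follows from \eqref{eq:coercive}, since $D\le L$ for some $h$.
\end{proof}

\subsection{Improved isometry at the optimum}
Now let $X$ be Gaussian. Let $\mathcal A$ be the event that $X$ is $\frac1{200}$-isometric, the conclusion of Lemma~\ref{lem:noise} holds, and $|\ip\xi{Ue}|\le\sqrt\Lambda$ for all $e\in\cS$. On $\mathcal A$, let $\mathcal R(\gamma)$ be the event that
\begin{equation}\label{eq:R}
|\Delta_w^\top E\Delta_{w'}|\le\tfrac1{100}N_\gamma(w)N_\gamma(w')\qquad\text{for all }w,w'\in\Omega .
\end{equation}

\begin{lemma}\label{lem:iso}
There is a universal constant $C_0$ such that, if $\Lambda\ge1$ and $C_0\Lambda/n\le\gamma\le1$, then
\[\P\big(\mathcal A\setminus\mathcal R(\gamma)\big)\le Ce^{-c\gamma^2n}.\]
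\end{lemma}
\begin{proof}
We show that for every $\gamma$ in this range, the event
\[
\mathcal B=\mathcal A\cap\mathcal R(\gamma)\cap\mathcal R(\gamma/2)^c\cap\big\{\big|\|\xi\|^2-n\big|\le\gamma n/4\big\}
\]
has probability at most $Ce^{-c\gamma^2n}$. This suffices. Indeed, the condition on $\|\xi\|$ fails with probability at most $2e^{-c\gamma^2n}$, and $\mathcal R(1/2)$ holds on $\mathcal A$ by \eqref{eq:rip}. Summing the bounds at those of $2\gamma,4\gamma,\dots$ that are at most $1$ proves the lemma when $\gamma^2n\ge1$. When $\gamma^2n<1$ it is trivial.

The idea is to change variables so that the competitors of $\hat w$ become independent of all but a rank-one part of $E$. The constants $c,C$ below do not depend on $C_0$, which is chosen last.

\textbf{Step 1. The optimum is a proximal point.} Let $a=1+\gamma$, and let $\pi$ be a Borel selection of $\pi_a$. Define
\[
\Phi(v)=\max_{w\in\Omega}\Big\{\ip vw-\frac a2\|w\|^2-g(w)\Big\},\qquad H_v(w)=\Phi(v)-\ip vw+\frac a2\|w\|^2+g(w)\ge0 .
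\]
The function $\Phi$ is finite and convex, and $\pi(v)\in\partial\Phi(v)$. Let $\mathcal V$ be the deterministic set of all $v$ such that $\pi(v)$ is the only zero of $H_v$, $\|\pi(v)\|^2\le\Lambda$, and
\[
\cT_v=\Big\{\frac{w-\pi(v)}{\sqrt{H_v(w)}}:\ w\in\Omega\setminus\{\pi(v)\}\Big\}\quad\text{satisfies}\quad\rad(\cT_v)^2\le\frac3\gamma,\quad\omega(\cT_v)^2\le3\Lambda .
\]
The map $\pi$ is $(3/\gamma)$-Lipschitz on $\mathcal V$, because there
\[
\tfrac\gamma3\|\pi(v')-\pi(v)\|^2\le H_v(\pi(v'))+H_{v'}(\pi(v))=\ip{v'-v}{\pi(v')-\pi(v)} .
\]

For $(U,\xi)\in\mathcal B$, set
\[
u=\hat w,\qquad r=\xi-Uu,\qquad m=U^\top r,\qquad v=au+m .
\]
The definition of $\mathcal A$ gives $\|u\|^2\le\Lambda$ and $\big|\|r\|^2-\|\xi\|^2\big|\le4\Lambda$. For $C_0\ge16$ it follows that
\begin{equation}\label{eq:basic}
\big|\|r\|^2-n\big|\le\gamma n/2,\qquad\text{and also}\qquad|\ip me|\le3\sqrt\Lambda\quad\text{for }e\in\cS .
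\end{equation}
Expanding the squares shows that
\begin{equation}\label{eq:HG}
H_v(w)-H_v(u)=G(w)+\tfrac12\Delta_w^\top(\gamma I-E)\Delta_w .
\end{equation}
By $\mathcal R(\gamma)$, the right side lies between $N_\gamma(w)^2/3$ and $2N_\gamma(w)^2$. Hence $u=\pi(v)$, $H_v(u)=0$, and $v\in\mathcal V$.

Let $\Pi$ be the orthogonal projection onto $r^\perp$, and let $E_\perp=U^\top\Pi U-I$. Then $E=E_\perp+mm^\top/\|r\|^2$. By \eqref{eq:basic}, for $C_0$ large,
\begin{equation}\label{eq:rankone}
\sup_{t\in\cT_v}\frac{\ip mt^2}{\|r\|^2}\le\frac{54\Lambda}{\gamma n}\le\frac1{800}.
\end{equation}
Since $N_{\gamma/2}^2\ge N_\gamma^2/2\ge H_v/4$, the failure of $\mathcal R(\gamma/2)$ gives $t,t'\in\cT_v$ with $|t^\top Et'|>1/400$. Therefore
\begin{equation}\label{eq:bad}
\sup_{t,t'\in\cT_v}|t^\top E_\perp t'|>\frac1{800}.
\end{equation}

\textbf{Step 2. A change of variables.} For a fixed $u\in\R^p$, define $\Psi_u(V,r)=(U,\xi)$ for $V\in\R^{n\times p}$ and $r\in\R^n\setminus\{0\}$ by
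\[
U=V-\frac{a\,ru^\top}{\|r\|^2},\qquad \xi=r+Uu .
\]
This is a composition of two shears, so it is injective and has Jacobian determinant $1$. Put
\[
\Theta(V,r)=\Psi_{\pi(V^\top r)}(V,r),\qquad \mathcal B'=\big\{\Psi_{\hat w}^{-1}(U,\xi):(U,\xi)\in\mathcal B\big\}.
\]
At a point of $\mathcal B'$ we have $V^\top r=m+au=v$ and $\Pi V=\Pi U$. By Step 1, $\Theta$ maps $\mathcal B'$ onto $\mathcal B$ and is locally Lipschitz on $\mathcal B'$. It is differentiable almost everywhere by Lemma~\ref{lem:alex}. Let $\varphi$ be the Gaussian density of $(U,\xi)$. The area formula for Lipschitz maps \citep[Section 3.3]{eg} gives
\begin{equation}\label{eq:area}
\P(\mathcal B)\le\int_{\mathcal B'}\varphi(\Theta(V,r))\,|\det D\Theta(V,r)|\,dV\,dr .
\end{equation}
On $\mathcal B'$ we have
\[
\|V\|_F^2-\|U\|_F^2=\frac{2a\ip mu+a^2\|u\|^2}{\|r\|^2},\qquad \|r\|^2-\|\xi\|^2=-2\ip mu-\|Uu\|^2 .
\]
Using \eqref{eq:basic}, $\|u\|^2\le\Lambda$ and $E\succeq E_\perp$, we obtain
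\begin{equation}\label{eq:density}
\begin{split}
\log\frac{\varphi(U,\xi)}{\varphi(V,r)}&=\Big(\frac{an}{\|r\|^2}-1\Big)\ip mu+\frac12\Big(\frac{a^2n}{\|r\|^2}-1\Big)\|u\|^2-\frac12u^\top Eu\\
&\le C\gamma\Lambda-\tfrac12u^\top E_\perp u .
\end{split}
\end{equation}

\textbf{Step 3. The Jacobian.} Let $v\in\mathcal V$ be a point where Lemma~\ref{lem:alex} applies, with matrix $J$. For $b\in\R^p$, put $w_s=\pi(v+sb)$. As $s\to0$,
\begin{equation}\label{eq:expand}
\begin{split}
w_s-\pi(v)&=sJb+o(s),\\
H_v(w_s)&=\Phi(v)-\Phi(v+sb)+s\ip b{w_s}=\tfrac12s^2\,b^\top Jb+o(s^2).
\end{split}
\end{equation}
It follows that
\begin{equation}\label{eq:J}
2\,b^\top Jb\le\sup_{t\in\cT_v}\ip bt^2\qquad\text{for all }b .
\end{equation}
Averaging over a Gaussian $b$ and using Lemma~\ref{lem:std}(a) gives $\tr J\le9\Lambda/2$.

Now consider a point of $\mathcal B'$ with $V^\top r=v$. Let $A_1$ and $A_2$ be the derivatives of $\Psi_u(V,r)$ with respect to $(V,r)$ and $u$, and let $A_3$ be the derivative of $(V,r)\mapsto V^\top r$. Then $D\Theta=A_1+A_2JA_3$ and $\det A_1=1$, so
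\[
\det D\Theta=\det(I_p+A_3A_1^{-1}A_2J).
\]
Hold $(U,\xi)$ fixed, and let $(V,r)=\Psi_u^{-1}(U,\xi)$ vary with $u$. Its derivative is $-A_1^{-1}A_2$. Along this family $V^\top r=au+U^\top(\xi-Uu)$, which has derivative $\gamma I-E$. Thus $A_3A_1^{-1}A_2=E-\gamma I$, and
\[
\det D\Theta=\det\big(I+J^{1/2}(E-\gamma I)J^{1/2}\big).
\]
The matrix on the right is positive semidefinite. Indeed, inserting \eqref{eq:expand} into \eqref{eq:HG} and using $G(w_s)\ge0$ gives $J+J(E-\gamma I)J\succeq0$. This handles the range of $J$, and the matrix is the identity on the kernel of $J$. Applying $1+x\le e^x$ to the eigenvalues, we get
\begin{equation}\label{eq:det}
|\det D\Theta|\le\exp\tr\big((E-\gamma I)J\big)\le\exp\big(\tr(E_\perp J)+1\big).
\end{equation}
The last step uses $m^\top Jm/\|r\|^2\le1$, which follows from \eqref{eq:J} and \eqref{eq:rankone}.

\textbf{Step 4. Independence.} Let $B_v=J-\frac12\pi(v)\pi(v)^\top$. This matrix depends only on $v$, and its nuclear norm is at most $5\Lambda$. Combining \eqref{eq:area}, \eqref{eq:density} and \eqref{eq:det},
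\[
\P(\mathcal B)\le e^{C\gamma\Lambda+1}\,\E\Big[\mathbf 1\{v\in\mathcal V\}\,\mathbf 1\{\eqref{eq:bad}\text{ holds}\}\,e^{\tr(E_\perp B_v)}\Big].
\]
In this expectation $(V,r)$ has density $\varphi$, $v=V^\top r$, and $E_\perp=V^\top\Pi V-I$. Given $r$, the Gaussian matrix $\Pi V$ is independent of $v$. So given $(r,v)$, the set $\cT_v$ and the matrix $B_v$ are fixed, and $E_\perp$ has the law of $W^\top W-I$ with $n-1$ rows.

Apply Lemma~\ref{lem:std}(e) to $\cT_v$ with $x=c_1\gamma^2n$. The resulting bound is at most
\[
C\big(\sqrt{\Lambda/(\gamma n)}+\sqrt{c_1}+\Lambda/n+c_1\gamma\big).
\]
This is below $1/800$ when $c_1$ is a small universal constant and $C_0$ is large. Hence \eqref{eq:bad} has conditional probability at most $2e^{-c_1\gamma^2n}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:std}(f) for $2B_v$,
\[
\P(\mathcal B)\le C\exp\big(C\gamma\Lambda+C\Lambda^2/n-c_1\gamma^2n/2\big).
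\]
Since $\Lambda\le\gamma n/C_0$, the right side is at most $Ce^{-c_1\gamma^2n/4}$ for $C_0$ large.
\end{proof}

\subsection{Proof of the upper bounds}
Take $\Lambda$ and $\gamma$ as in Theorem~\ref{thm:plain}. Then $C_0\Lambda/n\le\gamma\le1$ and $\gamma^2n\ge C_2\log(2/\alpha)$. For large $C_1,C_2$, each of the following events has probability at most $\alpha/4$.
\begin{itemize}
\item $X$ is not $\frac1{200}$-isometric. This uses Lemma~\ref{lem:std}(e) with $x=cn$.
\item $X$ is $\frac1{200}$-isometric, but the conclusion of Lemma~\ref{lem:noise} fails.
\item $\sup_{e\in\cS}\ip\xi{Ue}^2>\Lambda$. The supremum has mean at most $3d$, because $U^\top\xi$ has the law of $\|\xi\|z/\sqrt n$.
\item $\mathcal A$ holds but $\mathcal R(\gamma)$ fails. This uses Lemma~\ref{lem:iso}.
\end{itemize}
So with probability at least $1-\alpha$, the minimizer is unique and \eqref{eq:noise} and \eqref{eq:R} hold. Fix such data, and write $N=N_\gamma$. Lemma~\ref{lem:std}(a) gives $\rad(\cT)^2\le2\Lambda$, which is \eqref{eq:growth}. From this, and from the second part of \eqref{eq:noise},
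\begin{equation}\label{eq:N}
N(w)^2\le3K\,G(w),\qquad N(w)^2\le21\,G(w)+4K .
\end{equation}

\begin{lemma}\label{lem:step}
Let $w\in\Omega$, $\theta\ge0$, $b\in\R^p$, and $w'=\pi_{1+\theta}\big((1+\theta)w-\nabla f(w)+b\big)$. Then
\[
G(w')+\frac\theta2\|\Delta_{w'}\|^2\le\frac{N(w')^2}{100}+\frac{N(w)^2}{200}+\ip{b+\theta\Delta_w}{\Delta_{w'}} .
\]
\end{lemma}
\begin{proof}
The point $w'$ minimizes $G(x)+\frac12(x-w)^\top(\theta I-E)(x-w)-\ip bx$ over $x\in\Omega$. Comparing with $x=\hat w$ gives
\[
G(w')+\frac\theta2\|\Delta_{w'}\|^2\le\frac12\Delta_{w'}^\top E\Delta_{w'}-\Delta_w^\top E\Delta_{w'}+\ip{b+\theta\Delta_w}{\Delta_{w'}} .
\]
Now apply \eqref{eq:R} and $2N(w)N(w')\le N(w)^2+N(w')^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Use Lemma~\ref{lem:step} with $\theta=0$ and $b=0$. If $K=1$, the first bound in \eqref{eq:N} gives $G(w^{t+1})\le G(w^t)/2$. In general, the second bound gives
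\[
0.79\,G(w^{t+1})\le0.105\,G(w^t)+0.06K .
\]
So $G(w^{t+1})\le(G(w^t)+K)/2$, and $G(w^t)\le2^{-t}G(w^0)+K$. Multiplying by $\sigma^2/n$ restores the original units.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If the initial $\epsilon$ is zero, then $w^0=\hat w$, and by Lemma~\ref{lem:step} the algorithm stays there. Otherwise we maintain the invariant that, at the start of round $t$, some $w\in\mathcal P_{t-1}$ has $N(w)^2\le\epsilon$. It holds initially by \eqref{eq:N}, because the original objective is nonnegative.

\textbf{Step 1. A good candidate appears.} Let $A=\{x:\sup_{\tau\in\cT}|\ip x\tau|\le2\sqrt\Lambda\}$. This set is symmetric, and it has Gaussian measure at least $1/2$ by Markov's inequality. For the point $w$ in the invariant,
\[
\|\gamma\Delta_w/\nu\|^2\le\gamma\epsilon/\nu^2=1000K .
\]
By Lemma~\ref{lem:std}(d), $z+\gamma\Delta_w/\nu\in A$ with probability at least $\frac12e^{-500K}$. So with probability at least $1-\alpha/T$, this occurs for one of the $M$ draws. For the corresponding candidate $w'$, Lemma~\ref{lem:step} with $\theta=\gamma$ and $b=\nu z$ gives
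\[
\frac{N(w')^2}2\le\frac{N(w')^2}{100}+\frac\epsilon{200}+2\nu\sqrt\Lambda\,N(w')\le\frac{N(w')^2}4+\frac\epsilon{200}+\frac\epsilon{240}.
\]
Hence $N(w')^2\le\epsilon/25$.

\textbf{Step 2. Pruning preserves the invariant.} The candidate $w'$ is not discarded, since $G(w')\le\epsilon/25$. Also $G(w^t)\le\epsilon/25$, so every remaining candidate has $G\le2\epsilon/25$. By maximality, some $w''\in\mathcal P_t$ satisfies $\gamma\|w''-w'\|^2\le\epsilon/25$. Then
\[
N(w'')^2\le2\epsilon/25+4\epsilon/25\le\epsilon/4 .
\]

\textbf{Step 3. Few candidates are kept.} The set $\mathcal P_t-\hat w$ has Gaussian width at most $\sqrt{2\epsilon/25}\,\omega(\cT)\le\sqrt{2\epsilon\Lambda/25}$. Its points are $\sqrt{\epsilon/(25\gamma)}$-separated. Lemma~\ref{lem:std}(c) gives $\log|\mathcal P_t|\le CK$.

With probability at least $1-\alpha$, Step 1 succeeds in all $T$ rounds. In that case the algorithm makes at most $e^{CK}MT$ calls, and $G(w^T)$ is at most $4^{-T}$ times the initial $\epsilon$.
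\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Lemma~\ref{lem:noise} applies to a fixed design, and \eqref{eq:rip} implies \eqref{eq:R} when $\gamma\ge100\beta$. The two preceding proofs use only uniqueness, \eqref{eq:noise}, \eqref{eq:R}, and $1/\Lambda\le\gamma\le1$.
\end{proof}

\subsection{Proof of the lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the scaling of \eqref{eq:norm}, without subtracting $g(w^*)$. Let $A$ be a large universal constant, fixed below, and put
\[
\ell=d/A^2,\qquad K'=\ell^2/n .
\]
By choosing $c$ and $C$ in the theorem after $A$, we may assume that $K'$, $\ell$ and $n/\ell$ exceed any given constant. Let $\bar\Phi$ be the standard normal tail function, and let $M=\lfloor0.01/\bar\Phi(\sqrt\ell)\rfloor$, so that $M\le e^\ell$. Draw independent $z_1,\dots,z_M\sim\cN(0,I_p)$, put $e_j=z_j/\|z_j\|$, and set
\[
\Omega=\{0,\sqrt d\,e_1,\dots,\sqrt d\,e_M\},\qquad g(0)=d,\qquad g(\sqrt d\,e_j)=0 .
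\]
Assumption \eqref{A2} holds, and \eqref{A1} follows from \eqref{eq:union} when $A$ is large. The oracle breaks ties by index. It suffices to prove the claim for this random instance, since averaging then gives a fixed one.

The matrix $Q=(XX^\top)^{-1/2}X$ has orthonormal rows. Call a unit vector $e$, and the point $\sqrt d\,e$, \emph{short} if $p\|Qe\|^2\le n-\ell$.

\textbf{Step 1. Only short points are nearly optimal.} Given $(X,\xi)$, the vectors $\zeta_j=Qz_j$ are independent $\cN(0,I_n)$. Let $\zeta_{j1}=\ip{\zeta_j}\xi/\|\xi\|$. By Gaussian concentration and $\log M\le\ell$, with probability at least $0.99$ we have, for all $j$,
\[
\|(XX^\top)^{1/2}-\sqrt p\,I\|_{\rm op}\le2\sqrt n,\qquad\big|\|z_j\|-\sqrt p\big|\le\sqrt n,\qquad\|\zeta_j\|\le2\sqrt n,\qquad\|\xi\|\le2\sqrt n .
\]
Since $p\ge n^4$, both $Xe_j$ and $\sqrt p\,Qe_j$ are then within $C/n$ of $\zeta_j$. So every $e_j$ that is not short has $\|\zeta_j\|^2\ge n-2\ell$, and
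\begin{equation}\label{eq:value}
F(\sqrt d\,e_j)=\frac12\|\xi\|^2-\sqrt{\frac dn}\,\|\xi\|\,\zeta_{j1}+\frac d{2n}\|\zeta_j\|^2+O(n^{-1/2}).
\end{equation}
By the choice of $M$, we also have $\max_j\zeta_{j1}\le\sqrt\ell$ with probability at least $0.99$.

We next show that
\[
\P(\chi^2_{n-1}\le n-4\ell)\ge\tfrac14e^{-16K'}.
\]
The law $\cN(0,(1-4\ell/n)I_{n-1})$ gives the ball of squared radius $n-4\ell$ probability at least $1/2$. Its relative entropy with respect to $\cN(0,I_{n-1})$ is at most $8K'$. If $P$ is the probability in question, the data processing inequality gives $\frac12\log(1/P)\le8K'+\log2$, as claimed.

Let $x=40K'/\sqrt\ell$, so that $x\le\sqrt\ell/2$. The normal hazard rate at $t$ is at least $t$, so $\bar\Phi(\sqrt\ell-x)\ge e^{20K'}\bar\Phi(\sqrt\ell)$. The number of indices $j$ with
\[
\zeta_{j1}\ge\sqrt\ell-x\qquad\text{and}\qquad\|\zeta_j\|^2-\zeta_{j1}^2\le n-4\ell
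\]
is therefore binomial with mean at least $e^{4K'}/800\ge5$. Such an index exists with probability at least $0.99$.

On the intersection of these three events, that index has $\|\zeta_j\|^2\le n-3\ell$. By \eqref{eq:value}, its objective value is below that of every nonzero point that is not short by at least
\[
\frac{d\ell}{2n}-2\sqrt d\,x-O(n^{-1/2})=\Big(\frac{A^2}2-80A\Big)K'-O(n^{-1/2})\ge K',
\]
provided $A\ge200$. It is below $F(0)$ by at least $d/2-1\ge K'$. Thus, with probability at least $0.97$, every point of $\Omega$ other than the short ones is suboptimal by at least $K'$.

\textbf{Step 2. Half-spaces contain few short vectors.} Let $\mu$ be the uniform measure on the unit sphere. Let $H$ be any subset of the sphere in which membership of $e$ is determined by $t=\ip ve$, for some unit vector $v$. We claim that
\begin{equation}\label{eq:cap}
\mu\{e\in H:\ e\text{ is short}\}\le\exp(-K'/32)\,\mu(H)+2\exp(-p/(2n)).
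\end{equation}
The last term bounds $\mu\{t^2>1/n\}$. Write $e=tv+\sqrt{1-t^2}\,e'$, where $e'$ is uniform on the unit sphere of $v^\perp$ and independent of $t$. Let $\Pi'$ project onto an $(n-1)$-dimensional subspace of the row space of $Q$ that is orthogonal to $v$. If $t^2\le1/n$ and $e$ is short, then
\[
\|\Pi'e'\|^2\le\frac{n-\ell}{p(1-1/n)}\le\Big(1-\frac\ell{2n}\Big)\frac{n-1}{p-1}.
\]
For $0<\theta<1$, the variable $\|\Pi'e'\|^2$ is below $1-\theta$ times its mean with probability at most $\exp(-(n-1)\theta^2/4)$ \citep[Lemma 2.2]{dg}. Taking $\theta=\ell/(2n)$ proves \eqref{eq:cap}.

\textbf{Step 3. The algorithm sees no short point.} Condition on $(X,\xi)$ and on the random choices of the algorithm, which makes at most $q\le\exp(K'/100)$ calls. Let \emph{run $j$} be its run on the instance with $\sqrt d\,e_j$ removed. This run is independent of $e_j$.

For each query $(a,v)$ of run $j$, let $H$ be the set of values of $e_j$ for which the full oracle would return $\sqrt d\,e_j$. The norm and penalty of this point are fixed, so membership in $H$ is determined by $\ip v{e_j}$, and \eqref{eq:cap} applies. Let $\mathcal U_j$ be the union of these at most $q$ sets. The true run agrees with run $j$ until it receives $\sqrt d\,e_j$, and it receives this point exactly when $e_j\in\mathcal U_j$. At most $q$ points are received, so $\sum_j\E\mu(\mathcal U_j)\le q$.

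By \eqref{eq:cap}, the probability of ever receiving a short point is at most
\[
\sum_{j=1}^Mq\Big(\exp(-K'/32)\,\E\mu(\mathcal U_j)+2\exp(-p/(2n))\Big)\le q^2\exp(-K'/32)+2qM\exp(-p/(2n))\le0.01 .
\]
If $\sqrt d\,e_j$ is never received, the output is that of run $j$, which equals $\sqrt d\,e_j$ with probability zero.

So with probability at least $0.96$, the output is infeasible or suboptimal by at least $K'$. In the original units this gap is $\sigma^2K'/n=\sigma^2d^2/(A^4n^2)$.
\end{proof}

\subsection{Proof of Corollaries}
We return to the original units.

\begin{proof}[Proof of Corollary~\ref{cor:bss}]
Assumption \eqref{A2} is trivial, and \eqref{eq:union} gives \eqref{A1} with $d=Ck\log(ep/k)$. The last claim of the corollary is the case $K=1$ of Theorem~\ref{thm:plain}.

For the first claim, let $b=\alpha\sigma/\big(k\binom pk\|X\|_F\big)$. Given $X$, each coefficient of the least squares fit on a fixed set of $k$ columns is Gaussian, with variance at least $\sigma^2/\|X\|_F^2$. By a union bound, all these coefficients exceed $b$ in absolute value with probability at least $1-\alpha$. The minimizer $\hat w$ is one of these fits, so every $w\in\Omega$ within distance $b$ of it has the same support.

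Start Algorithm~\ref{alg} at $w^0=0$. By Theorem~\ref{thm:exact} and \eqref{eq:growth}, $\|w^T-\hat w\|^2\le3\Lambda K4^{-T}\|y\|^2/n$. This is at most $b^2$ for
\[
T=\big\lceil C_\alpha\big(d+\log(2+\|X\|_F\|y\|/\sigma)\big)\big\rceil .
\]
The number $T$ may depend on the data, because the proof of Theorem~\ref{thm:exact} conditions on them. Least squares on the support of $w^T$ then returns $\hat w$. Each oracle call, together with the evaluation of $F$ and $\nabla f$ and the greedy pruning, costs $e^{CK}\operatorname{poly}(n,p)$ operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Assumption \eqref{A1} holds as above. Since $\bar g\ge0$ and $\bar g(0)=0$,
\[
g(w^*)-g(w)\le\sum_{j:\,w_j^*\ne0}\big(\lambda|w_j-w_j^*|+\lambda^2\big)\le\tfrac14\|w-w^*\|^2+2s\lambda^2,
\]
which gives \eqref{A2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disc}]
Apply \eqref{eq:union} with $M=\binom{p-1}k$ and $\ell=k+1$ in the first case, and with $M=|\Omega|$ and $\ell=0$ in the second.
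\end{proof}

\end{document}
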